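# When Parity Games Inherit Stuttering Equivalence from Their Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model checking problem can be minimised modulo stuttering equivalence before or after it is translated to a parity game. We ask for which properties the translation can be chosen so that minimising the game keeps up with minimising the model. We answer this for stutter-invariant properties of finite Kripke structures and for product encodings, in which a vertex pairs a finite control with a state, or with a transition that one player proposes to the other. If the property is definable in an explicit fragment of the modal μ-calculus, some encoding gives minimised games of size linear in the minimised model. Otherwise, every encoding gives minimised games with $\Omega(n)$ vertices on some sequence of pairwise equivalent models of size $O(n)$. All next-free LTL properties fall in the first case, and $\mathsf{AF}\,\mathsf{AG}\,a$ falls in the second.

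## 1 Introduction

A common way to check a temporal property is to form the product of the model with a finite control and to solve the resulting parity game [7]. Cranen, Keiren and Willemse [3] showed that such a game may first be minimised modulo stuttering equivalence [2]. Their later work [4] compares this reduction with coarser ones.

The experiments in [3] suggest that stuttering in the model often reappears in the game, where it can be removed. They also show that this depends on the encoding. Games for the towers of Hanoi hardly shrank until a choice of priority was changed. Games for an elevator shrank little, which was put down in part to alternation between fixpoints and between players. Is poor reduction always the fault of the encoding, or can it be inherent in the property?

We measure the minimised game against the minimised model. This benchmark is meaningful for stutter-invariant properties, and we restrict attention to these and to finite models. Our encodings are products of the model with an arbitrary finite control, with any choice of owners, priorities and redundant moves. A player may also propose a transition, after which the opponent is to move.

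Our main result is a dichotomy. We define a fragment $\mathcal L$ of the μ-calculus, with no restriction on the alternation of fixpoints or connectives. Every property in $\mathcal L$ has an encoding under which equivalent states give equivalent vertices, and the minimised game is linear in the minimised model. For every other stutter-invariant property, each encoding has a family of equivalent models on which minimising the game saves at most a constant factor.

The proof identifies two obstacles and shows that there are no others. Only one of them can arise in next-free CTL\*, and it concerns divergence. As a result, the LTL property $\mathsf{A}\,\mathsf{FG}\,a$ has a good encoding, while the alternation-free CTL property $\mathsf{AF}\,\mathsf{AG}\,a$ has none.

We know of no earlier lower bound on game minimisation that ranges over encodings. The closest work concerns logics for branching bisimilarity. De Nicola and Vaandrager [6] characterise that equivalence with an until modality, and Mateescu and Wijs [11] give a μ-calculus fragment that permits reduction of the *model*. One modality of $\mathcal L$ is van Glabbeek's *just-before* [9]. Without fixpoints it is as expressive as until, as shown by Laroussinie, Pinchinat and Schnoebelen [10]. We borrow the use of formulae that are monotone along silent paths from this line of work, in particular from Geuvers and Golov [8]. Our last lemma adapts the induction behind the de Jongh–Sambin fixpoint theorem [12], using a formula reminiscent of the cluster modality of Dawar and Otto [5].

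*Structure.* Section 2 introduces games, encodings and the logic. Section 3 proves the dichotomy, and Section 4 applies it. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Parity Games and Kripke Structures

Unless stated otherwise, graphs are finite and every node has a successor. The *size* of a graph counts nodes and edges.

In a *parity game*, each vertex has a *colour*, consisting of an owner (*even* or *odd*) and a priority. Player even wins a play if the least priority that recurs infinitely often is even. Each player has a positional strategy that wins from all vertices won by that player [7].

A *Kripke structure* $K=(S,\to,\lambda)$ has labels $\lambda(s)$ in a fixed finite set $\Sigma$, and comes with an initial state. The next definition applies to structures and, with colours as labels, to games.

**Definition 1.** A partition of the nodes is a *stuttering bisimulation* if any two nodes of a block

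- have the same label,
- can enter the same other blocks by paths that otherwise stay in their own block, and
- either both or neither have an infinite path inside their own block.

*Stuttering equivalence* $\simeq$ is the coarsest stuttering bisimulation.

The *quotient* has the classes as nodes, the induced edges between distinct classes, and a loop at each class that contains an infinite path. Every node is equivalent to its class. Equivalent vertices of a game have the same winner [3,4]. Two structures are equivalent if their initial states are. A *property* is a set of structures, and it is *stutter-invariant* if it is closed under $\simeq$.

*Silent steps.* A transition $s\to t$ is *silent* if $\lambda(s)=\lambda(t)$. We write $s\Rightarrow t$ for a silent path and $s\Rightarrow^+t$ for a non-empty one. The predicate $\Delta$ holds in the states that have an infinite silent path, and is preserved by $\simeq$. States on a silent cycle are equivalent, so the only silent cycles of a quotient are loops.

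*Paddings.* A *padding* of a state $s$ is an acyclic set $N$ of other states with label $\lambda(s)$, such that each state of $N$ has a successor in $N\cup\{s\}$, and its remaining successors are successors of $s$. The block $N\cup\{s\}$ together with singletons forms a stuttering bisimulation. Contracting a padding into $s$ therefore gives an equivalent structure.

### 2.2 Encodings

**Definition 2.** An *encoding* $E$ has a finite set $Q$ of *controls*, each with a colour and a *sort* in $\Sigma\cup\Sigma^2$. It has an initial control $q_a$ of each sort $a\in\Sigma$, and a set of rules $(q,\text{kind},q')$.

The game $E(K)$ has vertices $(s,q)$, where $q$ has sort $\lambda(s)$, and vertices $(st,q)$, where $s\to t$ and $q$ has sort $(\lambda(s),\lambda(t))$. A rule contributes all edges of its kind:

| kind | edges |
|---|---|
| stay | $(s,q)\to(s,q')$ and $(st,q)\to(st,q')$ |
| step | $(s,q)\to(t,q')$ for $s\to t$ |
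| propose | $(s,q)\to(st,q')$ |
| return | $(st,q)\to(s,q')$ |
| accept | $(st,q)\to(t,q')$ |

In a propose rule, $q$ and $q'$ must have different owners. Every vertex of every $E(K)$ must have a successor.

If $s$ is the initial state of $K$, the initial vertex is $(s,q_{\lambda(s)})$. We say that $E$ *encodes* $P$ if even wins this vertex exactly when $K\in P$. The usual model checking games for the μ-calculus are encodings that use only stay and step rules.

A play *arrives* at a state by a step or accept move, or by starting there. If several rules justify the same move, we fix one of them.

The *reduced game* is the quotient of the part of $E(K)$ reachable from the initial vertex. We call $E$ *wasteful on $K$* if there are structures $K_n\simeq K$ of size $O(n)$ whose reduced games have $\Omega(n)$ vertices. This is the worst possible behaviour, since $E(K_n)$ itself has size $O(n)$.

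### 2.3 Formulae and Systems

We use $\Diamond,\Box$ for the modalities of $\to$, and $\langle\Rightarrow\rangle$, $[\Rightarrow]$, $\langle\Rightarrow^+\rangle$, $[\Rightarrow^+]$ for those of silent paths.

**Definition 3.** The logic $\mathcal L$ is built from labels, $\Delta$, $\neg\Delta$, true, false and variables, using $\wedge,\vee,\mu,\nu$ and the following two modalities and their duals:
$$
\begin{aligned}
\mathsf{Bef}(\varphi,\psi)&=\langle\Rightarrow\rangle\big(\varphi\wedge(\psi\vee\Diamond\psi)\big), &
\mathsf{Bef}^\circ(\varphi,\psi)&=[\Rightarrow]\big(\varphi\vee(\psi\wedge\Box\psi)\big),\\
\mathsf{Last}(\varphi,\psi)&=\langle\Rightarrow\rangle\big(\varphi\wedge[\Rightarrow^+]\psi\big), &
\mathsf{Last}^\circ(\varphi,\psi)&=[\Rightarrow]\big(\varphi\vee\langle\Rightarrow^+\rangle\psi\big).
\end{aligned}
$$

This is a fragment of the μ-calculus, and it is closed under dualisation.

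*Systems.* A *system* has finitely many variables $X$ and priorities $m$. Its *atoms* are the pairs $(X,m)$, and they form a set $I$. A *valuation* is a map $Z:S\to2^I$. The system specifies a *condition* $\Phi_X$ for each variable, and an initial condition $\Phi_0$. On each structure, a condition is a monotone map from valuations to sets of states.

The game of a system is played as follows. At $(s,X)$, even picks $Z$ with $s\in\Phi_X(Z)$. Odd then picks a state $u$ and an atom $(X',m)\in Z(u)$. Priority $m$ is emitted, and play continues at $(u,X')$. A player who cannot move loses. The first round uses $\Phi_0$ at the initial state, and the system *defines* the set of structures on which even wins.

This is the game of a nested fixpoint with one block per priority. Hence, if all conditions are $\mathcal L$-formulae with the atoms as free variables, the system is equivalent to a sentence of $\mathcal L$ [1].

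*Marks.* A *mark* is a pair $x=(b,A)\in\Sigma\times2^I$, and we write $\alpha\in x$ for $\alpha\in A$. Under a valuation $Z$, the state $u$ has mark $(\lambda(u),Z(u))$. We put $(b,A)\le(b,A')$ if $A\subseteq A'$. For sets of marks, $T\le T'$ means that every mark of $T$ is below one of $T'$, and every mark of $T'$ is above one of $T$.

A *flat* formula is a positive Boolean combination of labels and atoms. A *one-step* formula is a positive Boolean combination of labels and formulae $\Diamond\beta$, $\Box\beta$ with $\beta$ flat. There are finitely many one-step formulae up to equivalence.

Suppose a condition depends only on the label of a state and, monotonically, on the set $T$ of marks of its successors. Then it is a one-step formula. Indeed, reading a mark as the conjunction of its label and atoms, we take the disjunction of $a\wedge\bigwedge_{x\in T}\Diamond x\wedge\Box\bigvee T$ over all accepted pairs $(a,T)$.

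## 3 Encodings and Stuttering Equivalence

We first construct good encodings for $\mathcal L$. We then derive two conditions that every property with a non-wasteful encoding must satisfy. Finally, we show that these conditions imply definability in $\mathcal L$.

### 3.1 Encodings that Preserve Equivalence

**Lemma 1.** *Every sentence $\chi$ of $\mathcal L$ has an encoding such that $s\simeq t$ implies $(s,q_{\lambda(s)})\simeq(t,q_{\lambda(t)})$, and the reduced game of every $K$ has size $O(|\chi|\cdot|K/{\simeq}|)$. In particular, $\chi$ is stutter-invariant.*

*Proof.* We suppress sorts. Subformulae serve as controls, with the usual stay rules and priorities for labels, constants, connectives and fixpoints. Below, $t$ ranges over the silent successors of $s$, and $u$ over all its successors.

For $e=\mathsf{Bef}(\varphi,\psi)$ we use fresh controls $c,c'$ and the edges
$$
\begin{aligned}
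(s,e)&\to(t,e),\ (su,c),\ (s,c'),\\
(su,c)&\to(s,\varphi),\ (u,\psi), & (s,c')&\to(s,\varphi),\ (s,\psi).
\end{aligned}
$$
For $e=\mathsf{Last}(\varphi,\psi)$ we use fresh controls $c,c',b,b'$ and the edges
$$
\begin{aligned}
(s,e)&\to(t,e),\ (s,c),\ (s,c'),\\
(s,c)&\to(s,\varphi),\ (s,b), & (s,c')&\to(s,\varphi),\ (s,b'),\\
(s,b)&\to(t,b'),\ (s,\text{true}), & (s,b')&\to(t,b'),\ (s,\text{true}),\ (s,\psi).
\end{aligned}
$$
For $\Delta$ we use $(s,\Delta)\to(t,\Delta),\ (s,\text{false})$.

Even owns $e$ and $\Delta$, and odd owns the fresh controls. The control $e$ has an odd priority, while $\Delta$ and the fresh controls share an even one. Both priorities exceed those of all fixpoint variables. Dual operators are treated dually. The option $c'$ of $\mathsf{Last}$ is logically redundant, since $[\Rightarrow]\psi$ implies $[\Rightarrow^+]\psi$. The game therefore encodes $\chi$.

Call $s$ a *bottom* state if none of its successors is equivalent to it. A bottom state has a direct transition to every class that its own class can enter. If a class has a bottom state, it contains no infinite path, so each of its states reaches a bottom state inside the class.

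Give $(s,q)$ the *key* $([s],q)$, with the following exceptions and their duals.

- For $\mathsf{Bef}$, the vertex $(su,c)$ has key $([s],[u],c)$, and $(s,c')$ has key $([s],[s],c)$.
- For $\mathsf{Last}$, if $s$ is not a bottom state, then $(s,c)$ has the key of $(s,c')$, and $(s,b)$ has the key of $(s,b')$.

We check that the partition by keys is a stuttering bisimulation. For all blocks other than those of $e$, $b'$, $\Delta$ and their duals, the key of a vertex determines the set of keys of its successors. For the block of $b$ this uses that only bottom states remain in it.

In the other blocks, a path inside the block follows a path inside a class $C$. Whether it can be infinite therefore depends only on $C$. So do the blocks that it can enter by a step, a proposal, or a move to $c'$, $\psi$, true or false. Three points need attention.

1. For $\mathsf{Bef}$, proposing a transition inside $C$ enters the block $(C,C,c)$. Every $(s,e)$ with $s\in C$ can enter this block through $c'$.
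2. For $\mathsf{Last}$, the move from $(s,e)$ to $(s,c)$ enters the block of $c'$ unless $s$ is a bottom state. If $C$ has a bottom state, every state of $C$ reaches one inside $C$.
3. If $s$ is not a bottom state, then $(s,b)$ has a successor in its own block, and all its successors are successors of $(s,b')$.

The partition is thus a stuttering bisimulation. It has $O(|\chi|\cdot|K/{\simeq}|)$ blocks and edges between blocks. Stutter-invariance follows by applying this to a disjoint union of two structures. ∎

### 3.2 Two Obstacles

Throughout this subsection, $P$ is a stutter-invariant property and $E$ encodes $P$. Our arguments copy a strategy from a game with a small quotient into another game. The copy occasionally jumps to an equivalent vertex. The next lemma, a variant of the strategy transfer in [3], says when this is safe.

**Lemma 2.** *In every parity game, each player $i$ has a positional strategy $\sigma$ with the following property. Consider an infinite sequence of vertices that starts in a vertex won by $i$, and in which each step is a move consistent with $\sigma$ or a jump to an equivalent vertex. All its vertices are won by $i$. If it has finitely many jumps, or changes colour infinitely often, then its least recurring priority favours $i$.*

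*Proof.* Take a positional winning strategy for $i$ in the quotient. If it moves from $C$ to $D\ne C$, let $\sigma$ follow shortest paths through $C$ to $D$. If it takes the loop at $C$, let $\sigma$ stay in $C$.

Every change of class in the sequence is consistent with the quotient strategy. This proves the first claim, and also the second if the class changes infinitely often. Otherwise there are finitely many jumps, and the sequence ends in an infinite $\sigma$-path inside one class. That class has a loop, and the quotient strategy allows it. ∎

We call such a sequence, finite or infinite, a *shadow*.

*Runners.* A path is *monochrome* if all its vertices have the same colour. Since proposing changes the owner, a monochrome path from a vertex $(s,q)$ uses only stay and step moves. It can therefore be replayed along any path of states with the same labels.

For controls of the same sort $a\in\Sigma$, write $q\mathrel R q'$ if a monochrome sequence of stay moves followed by one step leads from $q$ to $q'$. Fix $p\ge1$ with $R^{2p}=R^p$. A control $r$ is a *runner* if $r\mathrel{R^p}r$. We use three observations.

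- **(R1)** If $r$ is a runner and a silent path from $s$ to $t$ has length divisible by $p$, there is a monochrome path from $(s,r)$ to $(t,r)$.
- **(R2)** If a monochrome path arrives at $|Q|+1$ successive states spaced $p$ silent steps apart, it arrives at one of them with a runner. This is because two of the arrivals have the same control.
- **(R3)** Let $s_1,\dots,s_n$ be states, and let the reduced game have $N$ vertices. Call $h$ a *return level* if every reachable vertex $(s_h,q)$ is equivalent to a reachable vertex $(s_{h'},q)$ with $h'>h$. At most $N|Q|$ indices are not return levels, because each pair of a class and a control has at most one highest index.

Our first condition says that the property can be computed from predicates that are monotone along silent paths.

**Definition 4.** A system is *hereditary* if $\Phi_0$ is flat and each $\Phi_X$ is $\langle\Rightarrow\rangle\theta_X$ or $[\Rightarrow]\theta_X$ for a one-step formula $\theta_X$. The variable $X$ and its atoms are called *existential* or *universal* accordingly. A property is hereditary if a hereditary system defines it.

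**Lemma 3.** *If $P$ is not hereditary, then $E$ is wasteful on some structure.*

*Proof.* We build a hereditary system $H$ from $E$ alone, and show that $E$ is wasteful on every structure on which $H$ and $P$ disagree. The variables of $H$ are the runners, and its priorities are those of $E$.

*The system.* A *line* is an infinite chain of equally labelled states. Every $p$-th state of it, starting with the first, is a *checkpoint*.

Let $t$ be a state, $r$ a runner of sort $\lambda(t)$, and $k\ge1$. Form a chain $t^{kp}\to\dots\to t^1$ labelled $\lambda(t)$. For each successor $u$ of $t$, add a transition from $t^1$ to a line labelled $\lambda(u)$. The game $\Gamma_k(t,r)$ is played by the rules of $E$ on this structure, from $(t^{kp},r)$.

The game stops when the play arrives at a checkpoint of a line with a runner $r'$. The *outcome* is then $(u,r',m)$, where $u$ names the line and $m$ is the least priority seen. Given a valuation $Z$, even wins a stopped play if $(r',m)\in Z(u)$. Infinite plays are decided by parity.

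Whether even can win depends only on the set of marks of the successors of $t$, and does so monotonically. It is thus expressed by a one-step formula $\theta_r^k$, which we take to be false at labels other than the sort of $r$. By (R1), the owner of $r$ does at least as well for $k+1$ as for $k$. So there is a $k_0$, depending only on $E$, such that $\theta_r^k$ equals a fixed $\theta_r$ for all $r$ and all $k\ge k_0$.

Put $\Phi_r=\langle\Rightarrow\rangle\theta_r$ if even owns $r$, and $\Phi_r=[\Rightarrow]\theta_r$ otherwise. The flat condition $\Phi_0$ is obtained in the same way from a game $\Gamma_0(s)$. That game is played on a single line, named $s$ and labelled $\lambda(s)$, from its first state with control $q_{\lambda(s)}$.

*The structures.* Given $K$, let $K_n$ replace each state $t$ by a chain $t^{np}\to\dots\to t^1$, with $t^1\to u^{np}$ whenever $t\to u$. The initial state is the top of its chain. This only adds paddings, so $K_n\simeq K$.

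Suppose that the reduced game of $K_n$ has $N$ vertices, where
$$n>N|Q|+|Q|+k_0. \tag{1}$$
By (R3), applied to the states $u^{kp}$, each chain has a return level $h_u$ with $k_0\le h_u<n-|Q|$. Let player $i$ win the initial vertex of $E(K_n)$, and take $\sigma$ from Lemma 2. We show that $i$ wins the game of $H$ on $K$.

*Playing one round.* Let $k\ge k_0$, and let $(t^{kp},r)$ be reachable and won by $i$. Player $i$ plays $\Gamma_k(t,r)$ by copying $\sigma$ from a shadow that starts in this vertex. While the play is on the line of $u$, the shadow descends the chain of $u$. Whenever it arrives at $u^{h_up}$ and the game does not stop, it jumps to an equivalent vertex with the same control at a higher level. The same strategy applies to $\Gamma_0$ from the initial vertex.

If the play stops with outcome $(u,r',m)$, the shadow is at some $(u^{k'p},r')$ with $k'\ge k_0$. If the play is infinite, then $i$ wins it by Lemma 2. Indeed, a shadow with infinitely many jumps passes infinitely many checkpoints without a runner, so by (R2) it changes colour infinitely often.

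*Playing $H$.* At position $(t,r)$, player $i$ maintains a shadow that ends in some $(t^{kp},r)$ with $k\ge k_0$. Call $t'$ *relevant* if $t'=t$, or if the opponent owns $r$ and $t\Rightarrow t'$. By (R1), the shadow extends to $(t'^{kp},r)$ for each relevant $t'$, using only the opponent's moves. So $i$ has the strategy above in each game $\Gamma_k(t',r)$. We distinguish two cases.

1. Player $i$ is even. She chooses as $Z$ the set of all outcomes of these strategies, which is a legal move. Odd picks an outcome, and she extends the shadow by a play that produces it.
2. Player $i$ is odd. Whatever legal $Z$ even chooses, she has a winning strategy for it in $\Gamma_k(t',r)$ for some relevant $t'$. Odd plays his strategy against hers. The play cannot be infinite, since both would win it. So it stops with an outcome in $Z$. Odd picks this outcome and extends the shadow accordingly.

The first round is handled in the same way with $\Gamma_0$. Thus $i$ never gets stuck. An infinite play of $H$ has an infinite shadow with the same least recurring priority. If this shadow is eventually monochrome, then by (R2) and $h_u<n-|Q|$, every late round stops before its first jump. Lemma 2 therefore applies in all cases, and $i$ wins.

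So (1) implies that $H$ and $P$ agree on $K$. As $P$ is not hereditary, they disagree on some $K$. For this $K$, inequality (1) fails for every $n$, whence $N=\Omega(n)$. ∎

The second condition concerns the place where divergence happens.

**Definition 5.** Let $w$ be a state that satisfies $\Delta$ and has no loop. The structure $K^w$ adds a new state $w'$ with the label and successors of $w$, and then the transitions $w\to w$ and $w\to w'$. A property is *wait-invariant* if it never distinguishes $K$ from $K^w$.

**Lemma 4.** *If $P$ distinguishes $K$ from $K^w$, then $E$ is wasteful on $K$.*

*Proof.* Let $O$ be the set of successors of $w$. A *tower* consists of a state $w'$ with label $\lambda(w)$ and successor set $O$, a padding of $w'$, and a distinguished *top* among these states.

For a tower $Y$ and a runner $r$ of sort $\lambda(w)$, play from the top with control $r$ until the play arrives in $O$. The outcome is the vertex reached together with the least priority seen. Let $\mathcal B(Y,r)$ consist of the sets $B$ of outcomes that the owner of $r$ can *enforce*. This means that under some strategy every play either has its outcome in $B$, or is infinite and won by that player. There are finitely many outcomes, so we can fix a tower $Y$ that maximises $\sum_r|\mathcal B(Y,r)|$. Let $y$ be its top.

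Let $K_n$ replace $w$ by $Y$ and a chain $w^{np}\to\dots\to w^1\to y$, in which every state also has transitions to $y$ and to all of $O$. Transitions into $w$ now lead to $w^{np}$, which is initial if $w$ was. Let $K_\infty$ have a single looping state $w^\infty$ in place of the chain. Contracting paddings gives $K_n\simeq K$ and $K_\infty\simeq K^w$.

The states $w^1,\dots,w^{kp}$ and $Y$ form a tower $Y_k$ with top $w^{kp}$. By (R1) we have $\mathcal B(Y,r)\subseteq\mathcal B(Y_k,r)$, so maximality gives
$$\mathcal B(Y_k,r)=\mathcal B(Y,r)\quad\text{for all }k\text{ and }r. \tag{2}$$

Suppose that the reduced game of $K_n$ has $N$ vertices, with $n>N|Q|+|Q|+2$. Then the states $w^{kp}$ have a return level $h$ with $2\le h<n-|Q|$. We show that the winner $i$ of $E(K_n)$ also wins $E(K_\infty)$. This contradicts the hypothesis, and so proves $N=\Omega(n)$.

Player $i$ copies the strategy $\sigma$ of Lemma 2 from a shadow in $E(K_n)$. When the play enters $w^\infty$, the shadow enters $w^{np}$. When the play takes the loop, the shadow descends one state. All other moves are copied unchanged. When the shadow arrives in this way at $w^{kp}$ with control $q$, two special rules apply.

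1. Suppose $q$ is a runner owned by $i$. Let $B$ be the set of outcomes of $\sigma$ from $(w^{kp},q)$. By (R1), player $i$ can move the play to $(y,q)$ along a monochrome path, and by (2) can enforce $B$ from there. If no outcome is reached, $i$ wins. Otherwise we extend the shadow by a $\sigma$-play with the same outcome, and resume copying.
2. Otherwise, if $k=h$, the shadow jumps to an equivalent vertex with control $q$ at a higher level.

Unless $i$ wins under the first rule, the play and its shadow have the same least recurring priority. By Lemma 2, it remains to consider a shadow with a monochrome tail and infinitely many jumps.

This tail is not owned by $i$. If it were, then by (R2) each visit to $w^\infty$ that starts in the tail would end, or trigger the first rule, before its first jump. A visit already in progress would do so after finitely many jumps.

The opponent therefore owns the tail, and eventually the play has the same controls as the shadow. We find an infinite monochrome path in $E(K_n)$ from a vertex of the tail.

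- If the play stays in $w^\infty$ forever, replay it along an infinite silent path of $K_n$. One exists from every state of the chain, since $w$ satisfies $\Delta$.
- Otherwise, start at the beginning of a visit. A visit that takes the loop $L$ times can be shortened to $L'<2p$ steps with $R^{L'}=R^L$. The shortened visits fit into the chain, and the rest of the play is copied.

The opponent can force this path from a vertex won by $i$. Its priority, which is that of the tail, must therefore favour $i$. ∎

### 3.3 There Are No Other Obstacles

Now let $P$ be stutter-invariant, wait-invariant, and defined by a hereditary system $H$. The one-step formulae of $H$ can see details that stuttering equivalence hides, such as which transitions start in the same state. We remove this dependence by placing above each state all the variations that $P$ tolerates.

In this subsection, the only silent cycles of a structure are loops. We write $\mathrm{out}(s)$ for the successors of $s$ other than $s$. The bits $\ell(s)\le d(s)$ record whether $s$ has a loop and whether it satisfies $\Delta$.

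*Local games.* We may play $H$ as an ordinary evaluation game. At $(s,X)$, the player of the modality picks $t$ with $s\Rightarrow t$, and $\theta_X$ is evaluated at $t$. This ends in a test of a label, or in an atom at a successor of $t$.

Fix a label $a$ and a valuation $Z$. For a state $s$ labelled $a$, the *local game* of the atom $(X,m)$ starts at $(s,X)$. It stops at the first atom reached in a state $u$ with a different label. Let $X'$ be the variable of that atom, and let $m'$ be the minimum of $m$ and all emitted priorities. Even then wins if $(X',m')\in Z(u)$.

The *local mark* of $s$ consists of $a$ and the atoms whose local games even wins. States with other labels keep their marks under $Z$.

The local mark of $s$ equals $\delta^{\ell(s)}(T)$, where $T$ is the set of local marks of $\mathrm{out}(s)$ and $\delta^\ell$ is defined as follows. Take a state that has a loop exactly if $\ell=1$, and one further successor for each mark in $T$. Play the local game until it passes to one of these successors, and decide it by looking up the current variable and minimum priority in that mark. Choosing $t\ne s$ for the modality counts as passing to a silent successor with the current atom. This defines $\delta^\ell(T)$ for every set $T$ of marks, non-empty if $\ell=0$, and $\delta^\ell$ is monotone for $\le$.

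For marks with label $a$, write $x\sqsubseteq x'$ if $x'$ contains all existential atoms of $x$, and $x$ contains all universal atoms of $x'$. This is a partial order. Since the player of a modality may pass to any silent successor,
$$x\sqsubseteq\delta^\ell(T)\quad\text{for every }x\in T\text{ with label }a. \tag{3}$$

*Saturation.* For $\ell\le d$, let $C$ be the least set of marks that contains $\delta^\ell(T)$, and contains $\delta^{\ell'}(U\cup T')$ whenever $\emptyset\ne U\subseteq C$, $T'\subseteq T$ and $\ell'\le d$. Put $F^{\ell,d}(T)=\delta^0(C)$.

The *saturated mark* $\pi(u)$ is $(\lambda(u),Z(u))$ if $\lambda(u)\ne a$. For states labelled $a$ it is defined recursively by
$$\pi(s)=F^{\ell(s),d(s)}(T(s)),\qquad T(s)=\{\pi(u)\mid u\in\mathrm{out}(s)\}.$$

Let $m^*$ be the largest priority. The system $H^*$ has the same initial condition as $H$. Its condition for $X$ holds at $s$ if $(X,m^*)\in\pi(s)$, where $\pi$ is computed for $a=\lambda(s)$.

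**Lemma 5.** *The functions $F^{\ell,d}$ have the following properties.*

- **(F1)** *They are monotone for $\le$.*
- **(F2)** *$x\sqsubseteq F^{\ell,d}(T)$ for every $x\in T$ with label $a$.*
- **(F3)** *If $x=F^{\ell,d}(T)$, $T'\subseteq T$ and $\ell'\le d$, then $F^{\ell',d}(\{x\}\cup T')=x$.*

*Moreover, $H^*$ agrees with $P$ on all structures whose only silent cycles are loops.*

*Proof.* The mark $x=\delta^0(C)$ belongs to $C$, and by (3) it is the $\sqsubseteq$-greatest element of $C$. Together with (3) for $\delta^\ell(T)$, this gives (F2). Each mark $\delta^{\ell'}(\{x\}\cup T')$ lies in $C$ and is $\sqsupseteq x$, so it equals $x$. The closure that defines $F^{\ell',d}(\{x\}\cup T')$ is therefore $\{x\}$, which gives (F3).

Given $K$, build a *gadget* of states labelled $\lambda(s)$ over each state $s$. Start from $s$ alone and perform $2^{|I|}$ rounds. In each round, add a state for every choice of

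- a non-empty set $U$ of states already in the gadget,
- a set $O\subseteq\mathrm{out}(s)$, and
- a bit $\ell'\le d(s)$.

The new state has successors $U\cup O$, and a loop if $\ell'=1$. Finally, add a top $s^*$ whose successors are all other states of the gadget. Let $K^*$ result from redirecting every transition between different gadgets to the top of its target. The initial state moves to its top as well.

The rounds compute the closure $C$. Hence, with $Z$ transferred to the tops, the local mark of $s^*$ in $K^*$ is $\pi(s)$.

The shape of a gadget does not depend on the marks, and this yields (F1). Given $T\le T'$, take one successor for each pair $x\le x'$ in $T\times T'$. Evaluate the same gadget with the first and with the second components, and use monotonicity of $\delta^\ell$.

We next show that $P$ agrees on $K$ and $K^*$. Without the new loops, the added states are paddings. Insert the loops one at a time, from the last round to the first. Suppose the current structure is $K'$ and the next loop is at $g$, in the gadget of $s$. Then $g$ satisfies $\Delta$, so $P$ agrees on $K'$ and $(K')^g$. The latter differs from the structure we want only in the extra copy $g'$. The added states from earlier rounds of this gadget have no loops yet. With or without $g'$ they form a padding of $s$, and contracting it gives the same structure in both cases. So the insertion preserves $P$.

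Finally, $H$ on $K^*$ and $H^*$ on $K$ have the same winner. A round of $H^*$ summarises a play of $H$ from a top up to its next change of label, which again leads to a top. If even wins $H$, she chooses as $Z$ the outcomes of her winning strategy. If odd wins $H$, he plays his winning strategy against her winning strategy in the local game, and picks the resulting outcome. In both cases the rounds concatenate to a play of $H$ with the same least recurring priority. ∎

**Lemma 6.** *For each label $a$ and atom $\alpha$ there is an $\mathcal L$-formula, with the atoms as free variables, that holds in a state $s$ labelled $a$ exactly if $\alpha\in\pi(s)$. The same formula works for all valuations and all structures whose only silent cycles are loops.*

*Proof.* Call $\alpha$ *dormant* at $s$ if it is existential and $\alpha\notin\pi(s)$, or universal and $\alpha\in\pi(s)$. For $D\subseteq I$, let $U_D$ be the set of states labelled $a$ at which all atoms of $D$ are dormant. By (F2), $U_D$ is closed under silent steps.

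By downward induction on $D$, we construct formulae $\varphi_\alpha^D$ that are correct on $U_D$. The case $D=\emptyset$ is the lemma. For $\alpha\in D$ a constant suffices.

Let $\alpha\notin D$ be existential, and put $D'=D\cup\{\alpha\}$. For a mark $x=(b,A)$ define
$$
[x]=a\wedge\bigwedge_{\beta\in A}\varphi^{D'}_\beta\ \text{ if } b=a,\qquad [x]=b\wedge\bigwedge_{\beta\in A}\beta\ \text{ otherwise.}
$$
In a state $u$ that lies in $U_{D'}$ or has a label other than $a$, this formula expresses $x\le\pi(u)$.

For each triple $(\ell,d,T)$ with $\alpha\in F^{\ell,d}(T)$, define the following formulae, where $\Delta^1=\Delta$ and $\Delta^0=\neg\Delta$:
$$
\begin{aligned}
\gamma&=\bigvee_{(a,A)\in T}\ \bigwedge_{\beta\in A\text{ universal}}\varphi^{D'}_\beta,\\
\kappa&=\nu W.\ a\wedge\Delta^d\wedge\bigwedge_{x\in T}\mathsf{Bef}(W,[x])\wedge\mathsf{Bef}^\circ\Big(\gamma,\ W\vee\bigvee_{x\in T}[x]\Big),\\
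\eta&=\begin{cases}\mathsf{Last}(\kappa,\gamma)&\text{if }\ell=0,\\ \mathsf{Bef}\big(\kappa\wedge\mathsf{Last}^\circ(\gamma,\kappa),\ \text{true}\big)&\text{if }\ell=1.\end{cases}
\end{aligned}
$$
Let $\varphi_\alpha^D$ be the disjunction of the formulae $\eta$ over all these triples. Take $s\in U_D$.

*Suppose $\alpha\in\pi(s)$.* Choose $t$ with $s\Rightarrow t$ and $\alpha\in\pi(t)$, such that all other states silently reachable from $t$ lie in $U_{D'}$. Use the triple $(\ell(t),d(t),T(t))$.

Each $u\in\mathrm{out}(t)$ satisfies $[\pi(u)]$. By (F2), every $t'\ne t$ with $t\Rightarrow t'$ satisfies $\gamma$. Hence $W=\{t\}$ is a post-fixed point of the body of $\kappa$, and $t$ satisfies $\kappa$. If $t$ has no loop, it satisfies $[\Rightarrow^+]\gamma$. If it has a loop, it satisfies $\mathsf{Last}^\circ(\gamma,\kappa)$. So $s$ satisfies $\eta$.

*Suppose $\alpha\notin\pi(s)$.* Then all states silently reachable from $s$ lie in $U_{D'}$. Assume for a contradiction that $s$ satisfies the formula $\eta$ of some triple $(\ell,d,T)$, and let $t$ witness its outer modality. Choose $v$ with $t\Rightarrow v$ that satisfies $\kappa$ and silently reaches no other state satisfying $\kappa$.

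By this minimality, each $[x]$ with $x\in T$ holds in $v$ or in a successor of $v$. Also $d(v)=d$. We distinguish two cases.

1. *$\gamma$ holds in $v$.* Then $\pi(v)$ contains the universal atoms of some $x\in T$ with label $a$. As $[x]$ holds in $v$ or in a silent successor, (F2) shows that $\pi(v)$ also contains the existential atoms of $x$. So $x\le\pi(v)$.

   Let $T'$ consist of the marks of $T(v)$ that are above some mark of $T$. Then $T\le\{\pi(v)\}\cup T'$. By (F1) and (F3), $F^{\ell,d}(T)\le\pi(v)$.

2. *$\gamma$ fails in $v$.* Then no $[x]$ with $x\in T$ holds in $v$, so each holds in a state of $\mathrm{out}(v)$. By the last conjunct of $\kappa$ and minimality, every state of $\mathrm{out}(v)$ satisfies some such $[x]$. Hence $T\le T(v)$.

   If $\ell=0$, then $t$ satisfies $[\Rightarrow^+]\gamma$, so $v$ has no loop. If $\ell=1$, then $v$ satisfies $\langle\Rightarrow^+\rangle\kappa$, so by minimality it has a loop. Thus $\ell(v)=\ell$, and (F1) gives $F^{\ell,d}(T)\le\pi(v)$.

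In both cases $\alpha\in\pi(v)$, which contradicts $v\in U_{D'}$.

The case of a universal $\alpha\notin D$ follows by duality. Complement the atom sets of all marks, and exchange existential and universal atoms. This preserves (F1)–(F3), the recursion for $\pi$ and the sets $U_D$, and it replaces the formulae $\varphi_\beta^{D'}$ by their duals. The argument above used nothing else. It therefore gives a formula for $\alpha\notin\pi(s)$ in the complemented atoms, and we take its dual as $\varphi_\alpha^D$. ∎

**Theorem 1.** *Let $P$ be a stutter-invariant property of finite Kripke structures, and let encodings be as in Definition 2.*

1. *$P$ is definable in $\mathcal L$ if and only if it is hereditary and wait-invariant.*
2. *If $P$ is definable in $\mathcal L$, it has an encoding for which the reduced game of every $K$ has size $O(|K/{\simeq}|)$.*
3. *Otherwise, for every encoding of $P$ there are pairwise equivalent structures $K_n$ of size $O(n)$ whose reduced games have $\Omega(n)$ vertices.*

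*Proof.* Part 2 is Lemma 1. The encoding it provides is not wasteful on any structure. By Lemmas 3 and 4, a property definable in $\mathcal L$ is therefore hereditary and wait-invariant.

Conversely, let $P$ satisfy both conditions. By Lemmas 5 and 6, a system whose conditions are $\mathcal L$-formulae agrees with $P$ on all quotients. Hence so does a sentence of $\mathcal L$. This sentence and $P$ are both stutter-invariant, so they agree everywhere. This proves part 1.

Part 3 follows from part 1 and Lemmas 3 and 4. ∎

## 4 Applications

### 4.1 Temporal Logics

Formulae of CTL\* without the next operator are stutter-invariant [2]. For these, only one obstacle can occur.

**Corollary 1.** *A next-free CTL\* state formula is definable in $\mathcal L$ if and only if it is wait-invariant. This condition holds for all next-free LTL properties, and for all formulae whose only temporal operator is $\mathsf{EU}$.*

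*Proof.* We show by induction that every next-free state formula is hereditary. We identify a variable $X$ with the set of states $s$ from which even wins $(s,X)$. Boolean operations are handled by disjoint union and dualisation of systems.

Consider $\mathsf E\psi$. Take a hereditary system, closed under duals, for the maximal state subformulae of $\psi$. Its variables and the labels partition the states into cells, each defined by a flat formula $\gamma_j$. Variables are monotone along silent paths, so a silent path with both ends in one cell stays in that cell.

Take a Büchi automaton for $\psi$ over the alphabet of cells, with initial state $z_0$. For each automaton state $z$ and cell $j$, add a variable $X_{z,j}$ with condition
$$
\langle\Rightarrow\rangle\Big(\gamma_j\wedge\Diamond\bigvee_{z\xrightarrow{j}z'}\ \bigvee_{j'}\big(\gamma_{j'}\wedge(X_{z',j'},m_{z'})\big)\Big),
$$
where $m_{z'}$ is $0$ if $z'$ is accepting and $1$ otherwise. The first occurrence of $\gamma_j$ becomes a one-step formula by unfolding the old variables. An existential variable $X$ holds exactly if $\theta_X$ holds or some silent successor satisfies $X$, and dually for universal ones.

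Now $\bigvee_j(\gamma_j\wedge X_{z_0,j})$ says that some path splits into finite segments, each within one cell, whose sequence of cells is accepted. Since $\psi$ is insensitive to finite repetitions, this is $\mathsf E\psi$. Theorem 1 gives the first claim.

The structures $K$ and $K^w$ have the same traces up to finite repetitions, because $w$ already has an infinite silent path. They are also equivalent if the divergence clause of Definition 1 is dropped, and that weaker equivalence preserves $\mathsf{EU}$ [6]. This gives the second claim. ∎

**Corollary 2.** *Let $\Sigma$ contain distinct labels $a,b$. There is a structure with three states on which every encoding of $\mathsf{AF}\,\mathsf{AG}\,a$ is wasteful.*

*Proof.* Let $K$ have initial state $w$ and transitions $w\to u$, $w\to v$, $u\to v$ and $v\to v$. Label $u$ with $b$, and the other states with $a$. Only $v$ satisfies $\mathsf{AG}\,a$, and every path reaches it. The state $w$ satisfies $\Delta$, and in $K^w$ the path that stays in $w$ refutes the formula. Apply Lemma 4. ∎

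### 4.2 The μ-Calculus

With fixpoints, the other obstacle occurs on its own.

**Corollary 3.** *Over four labels, there is a stutter-invariant and wait-invariant property, definable with least fixpoints only, for which every encoding is wasteful on some structure.*

*Proof.* Use the labels $a,e_0,e_1,e_2$, with indices modulo 3. Let $P$ be the component $Y_0$ of the least solution of
$$Y_j=a\wedge\Box(Y_j\vee Y_{j-1}\vee e_j)\wedge\Diamond(Y_j\vee e_j).$$
No state satisfying $\Delta$ lies in any $Y_j$. Assign each other state labelled $a$ a value $f(T)$, where $T$ contains the values of its silent successors and the labels of its other successors. Here $f(T)=j$ if $T\subseteq\{j,j-1,e_j\}$ and $T$ meets $\{j,e_j\}$. At most one $j$ qualifies, and $f(T)=\bot$ if none does. Then $Y_j$ is the set of states with value $j$.

We have $f(\{f(T)\}\cup T')=f(T)$ for all $T'\subseteq T$. By induction over the classes, all bottom states of a class have the same set $T$, and this identity gives the value $f(T)$ to the rest of the class. So $P$ is stutter-invariant. It is wait-invariant because a state with a value cannot silently reach a state satisfying $\Delta$.

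Consider a chain $c_n\to\dots\to c_0$ labelled $a$, in which $c_k$ also has a transition to a looping state labelled $e_{k\bmod3}$. The state $c_k$ has value $k\bmod3$, so $P$ changes its truth value arbitrarily often along silent paths. A hereditary property does so at most once per variable. Hence $P$ is not hereditary, and Lemma 3 applies. ∎

## 5 Conclusions

For stutter-invariant properties of finite structures and the encodings of Definition 2, we have determined when minimising the game can keep up with minimising the model. It can for the properties of $\mathcal L$, and Lemma 1 supplies the encoding. For all other such properties, no choice of controls, owners or priorities saves more than a constant factor in the worst case. To be sure of removing the stuttering of the model for a property such as $\mathsf{AF}\,\mathsf{AG}\,a$, one should minimise the model before building the game.

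The lower bounds concern constructed families of models, and do not predict the reduction on a particular benchmark. They also depend on the definitions in two ways. They do not cover coarser game equivalences, such as governed stuttering bisimilarity [4]. Nor do they cover encodings in which a player can inspect a transition and return from it without handing over the turn, since our proofs replay monochrome paths using labels alone. Finding the analogue of $\mathcal L$ in either setting is open.

Finally, the formulae constructed in Lemma 6 are very large. We do not know how much of this growth is necessary, or whether it is decidable that a given μ-calculus formula is equivalent to one in $\mathcal L$.
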